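# Global $H_\infty$ Consensus of Lipschitz Multi-Agent Systems on Directed Graphs with a Spanning Tree: Optimal Graph Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper studies global consensus of identical Lipschitz nonlinear agents on a fixed weighted directed graph, under a static relative-state protocol. Li, Liu, Fu and Xie showed that a linear matrix inequality (LMI) in the agent data guarantees an $H_\infty$ performance $\gamma$ on balanced, strongly connected graphs. We show that, whenever this LMI is feasible, the same feedback gain attains the same $\gamma$ on every graph with a directed spanning tree, once the coupling strength is at least $\theta/\sigma$. The scalar $\theta$ is independent of the network, and $\sigma$ is the complex stability radius of the reduced Laplacian. On no graph can $\sigma$ be replaced by a larger number valid for all agents. Without disturbances, $\sigma$ improves to a constant $\sigma^*$, which gives the exact worst-case critical coupling for first-order Lipschitz agents whose dimension is at least the number of agents. Finally, for every graph and coupling strength, we determine the worst-case $H_\infty$ gain of the original design over all agents, of any dimension, that satisfy its LMI.

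## 1. Introduction

A consensus design is most useful when it separates the agents from the network: the feedback gain is computed from one agent, and the graph enters only through a number that fixes the coupling strength. For consensus of linear agents, this number is the smallest real part of a nonzero Laplacian eigenvalue. For nonlinear agents on directed graphs the choice is less clear, because diagonalizing the Laplacian preserves neither the Lipschitz bound nor the energy of the signals.

Li, Liu, Fu and Xie [1] gave two such designs for high-order Lipschitz agents. The first achieves consensus on strongly connected graphs and uses the generalized algebraic connectivity $a(\mathcal L)$ of [2]. The second achieves a prescribed $H_\infty$ performance and needs the graph to be balanced as well.

For consensus alone, graphs with a spanning tree have been treated, for example in [3]. The best graph constant for this type of argument that we know of comes from the Lyapunov method of Wu and Chua [4], optimized by semidefinite programming in [5, 6]. Sufficient conditions for $H_\infty$ consensus on directed graphs are given in [7, 8, 9], and high-gain almost synchronization of linear agents is studied in [10]. To our knowledge, these works do not show that Lipschitz agents keep the level $\gamma$ of the single-agent LMI on every graph with a spanning tree, nor do they identify the best possible graph constants.

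This paper settles both points for fixed graphs.

- If the $H_\infty$ LMI of [1] is feasible, its gain achieves the same $\gamma$ on every graph with a spanning tree for $c\ge\theta/\sigma(\mathcal L)$. The constant $\sigma(\mathcal L)$ is optimal on each graph (Theorem 3). On a family of balanced graphs with $N$ nodes, this lowers the required coupling for each fixed agent from order $N^2$ to order $N$.
- If the disturbance-free LMI of [1] is feasible, consensus holds on these graphs with a constant $\sigma^*(\mathcal L)$ that is never below those of [2, 5] and can exceed both (Theorem 1). It is exact for first-order agents of dimension at least $N$, apart from the critical value itself (Theorem 2).
- The worst-case gain of the design in [1], over all agents satisfying its LMI, is given by a semidefinite program on the graph (Theorem 4). It follows that $\theta$ cannot in general be replaced by the scalar used in [1].

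The sufficiency proofs use a storage function on which the control has no effect, and bound the effect of the network in the frequency domain. Separating the zero dynamics from the coupled outputs is a classical idea in synchronization [11]. The stability radius is taken from [12], and Laplacian resolvents are used for linear or linearized networks in [13, 14]. The converses combine semidefinite duality with Lipschitz extension, as is done for optimization algorithms in [15].

Section 2 introduces the graph constants. Section 3 treats consensus without disturbances, and Section 4 treats the $H_\infty$ problem. Section 5 covers leader-follower graphs, Section 6 gives examples, and Section 7 concludes.

## 2. Concepts and Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $s_{\min}$ for the smallest singular value, and $M^+$ for the Moore–Penrose inverse. Vectors $v_1,\dots,v_N$ are stacked as $v$. An agent-level matrix acts on a stacked vector blockwise, so $Cv$ means $(I_N\otimes C)v$.

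The graph $\mathcal G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$, with $a_{ij}>0$ when agent $i$ receives information from agent $j$. Its Laplacian has entries $\mathcal L_{ii}=\sum_{j\ne i}a_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $i\neq j$. The graph has a directed spanning tree if some node has a directed path to every other node. It is balanced if $\mathbf 1^T\mathcal L=0$.

Let the columns of $U\in\mathbf R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. The reduced Laplacian $\hat L=U^T\mathcal LU$ satisfies $U^T\mathcal L=\hat LU^T$. Its eigenvalues are those of $\mathcal L$ with one zero removed, and their smallest real part is denoted by $\operatorname{Re}\lambda_2$.

Let $d_{ij}^T$ be row $i$ of $U$ minus row $j$, and define the closed convex cone
$$\mathcal W=\Big\{W=\sum_{i<j}w_{ij}d_{ij}d_{ij}^T:\ w_{ij}\ge0\Big\}.$$
Its positive definite elements form the set $\mathcal W_+$. With $\hat v=(U^T\otimes I)v$, put
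$$|v|_W^2=\sum_{i<j}w_{ij}\|v_i-v_j\|^2=\hat v^T(W\otimes I)\hat v .$$
The weights $w_{ij}=1/N$ give $W=I$, and
$$|v|_I^2=\sum_i\Big\|v_i-\frac1N\sum_jv_j\Big\|^2\le\|v\|^2.\tag{1}$$

For $W\in\mathcal W_+$, let $L_W=W^{1/2}\hat LW^{-1/2}$ and
$$b_W=\lambda_{\min}\Big(\frac{L_W+L_W^T}{2}\Big),\qquad \sigma_W=\min_{\varpi\in\mathbf R}s_{\min}(L_W+\mathrm i\varpi I).$$
The Cauchy–Schwarz inequality gives $b_W\le\sigma_W$, and testing on an eigenvector gives $\sigma_W\le\operatorname{Re}\lambda_2$. The four graph constants are
$$b=b_I,\qquad b^*=\sup_{W\in\mathcal W_+}b_W,\qquad \sigma=\sigma_I,\qquad \sigma^*=\sup_{W\in\mathcal W_+}\sigma_W .$$

The first two are known. The constant $b$ is Wu's algebraic connectivity [16], and equals $\lambda_2(\frac{\mathcal L+\mathcal L^T}2)$ on balanced, strongly connected graphs. The constant $b^*$ is the one studied in [5].

If $\mathcal G$ is strongly connected, let $r^T\mathcal L=0$ and $r^T\mathbf 1=1$. The constant $a(\mathcal L)$ of [1, 2] is then $b_W$ for $w_{ij}=r_ir_j$. Hence
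$$b\le\sigma\le\sigma^*,\qquad a(\mathcal L)\le b^*\le\sigma^*\le\operatorname{Re}\lambda_2.\tag{2}$$

**Lemma 1** [17]. The matrix $-\hat L$ is Hurwitz if and only if $\mathcal G$ has a directed spanning tree. In that case $\sigma_W>0$ for every $W\in\mathcal W_+$.

**Lemma 2** (Finsler; see [18]). If a quadratic form $q(\chi)$ is negative definite on the kernel of a matrix $H$, then $q(\chi)-\kappa\|H\chi\|^2$ is negative definite for all large $\kappa$.

**Lemma 3** (Kirszbraun [19]). A $\mu$-Lipschitz map from a subset of $\mathbf R^m$ to $\mathbf R^m$ has a $\mu$-Lipschitz extension to $\mathbf R^m$.

**Lemma 4**. Suppose that $\mathcal G$ has a directed spanning tree, $W\in\mathcal W_+$, $c\sigma_W\ge\theta>0$, and $\Gamma=\Gamma^T\ge0$. For every $\delta>0$ there is a constant $M$ such that all solutions of $\dot y=-c(\mathcal L\otimes\Gamma)y+v$, with $v$ locally square integrable, satisfy
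$$\theta^2\int_0^T|\Gamma y|_W^2\,dt\le(1+\delta)\int_0^T|v|_W^2\,dt+M|y(0)|_W^2,\qquad T\ge0 .$$

**Proof.** After an orthogonal change of agent coordinates, $\Gamma=\operatorname{diag}(\Gamma_k)$. Let $y^k,v^k\in\mathbf R^N$ collect the $k$-th components. Components with $\Gamma_k=0$ do not contribute to the left side.

For $\Gamma_k>0$, the transfer matrix from $W^{1/2}U^Tv^k$ to $\Gamma_kW^{1/2}U^Ty^k$ is $\Gamma_k(sI+c\Gamma_kL_W)^{-1}$. It is stable by Lemma 1, and its $H_\infty$ norm is $1/(c\sigma_W)\le1/\theta$. The free response decays exponentially. Split the output into its forced and free responses, apply $\|p+p'\|^2\le(1+\delta)\|p\|^2+(1+\delta^{-1})\|p'\|^2$, and sum over $k$. ∎

## 3. Global Consensus without Disturbances

The agents are
$$\dot x_i=Ax_i+D_1f(x_i)+Bu_i,\qquad i=1,\dots,N,\tag{3}$$
where $x_i\in\mathbf R^n$ and, for some $\alpha>0$,
$$\|f(x)-f(x')\|\le\alpha\|x-x'\|\qquad\forall\,x,x'\in\mathbf R^n.\tag{4}$$
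The protocol is that of [1]:
$$u_i=cK\sum_{j=1}^Na_{ij}(x_i-x_j),\qquad c>0.\tag{5}$$
Global consensus means that $x_i-x_j\to0$ for all $i,j$ and all initial states.

**Algorithm 1**.

1) Find $P>0$ and $\tau>0$ such that
$$AP+PA^T-\tau BB^T+\alpha^2D_1D_1^T+P^2<0.\tag{6}$$
Set $K=-\frac12B^TP^{-1}$ and $\Gamma=-KB$.

2) Find a matrix $\Pi\ge0$ with $\Pi B=0$, and scalars $\lambda,\nu,\kappa>0$, such that the quadratic form
$$q_1(e,\phi)=2e^T\Pi g+\lambda(\alpha^2\|e\|^2-\|\phi\|^2)+\nu\|Kg\|^2-\kappa\|\Gamma Ke\|^2$$
is negative definite, where $g=Ae+D_1\phi$. Set $\theta=\sqrt{\kappa/\nu}$.

3) Take $c>\theta/\sigma^*$.

Inequality (6) is the Schur complement form of the LMI in [1, Algorithm 1], and $K$ is the gain used there. Step 2) is an LMI in $(\Pi,\lambda,\nu,\kappa)$ that involves neither $\mathcal G$ nor $N$.

**Theorem 1**. Suppose that $\mathcal G$ has a directed spanning tree and (6) is feasible. Then step 2) is feasible for every solution of (6), and the protocol of Algorithm 1 achieves global consensus of the agents (3) at an exponential rate.

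**Proof.** *Feasibility.* Let $S=P^{-1}$. Multiplying (6) by $S$ on both sides and completing the square in $\phi$ shows that
$$2e^TSg+\|e\|^2-\alpha^{-2}\|\phi\|^2-4\tau\|Ke\|^2\tag{7}$$
is negative definite. Take
$$\Pi=S-SB(B^TSB)^+B^TS,\qquad\lambda=\alpha^{-2}.\tag{8}$$
The matrix $S^{-1/2}\Pi S^{-1/2}$ is the orthogonal projection onto the complement of the range of $S^{1/2}B$. Thus $\Pi\ge0$ and $\Pi B=0$.

The symmetric matrix $\Gamma=\frac12B^TSB\ge0$ has the same range as $K$, so $\Gamma Ke=0$ implies $Ke=0$. This in turn gives $\Pi e=Se$. On the subspace $\Gamma Ke=0$, the form $q_1$ therefore equals (7) plus $\nu\|Kg\|^2$, which is negative definite for small $\nu>0$. Lemma 2 supplies $\kappa$.

*Consensus.* Take any solution of step 2), and choose $W\in\mathcal W_+$ with $c\sigma_W\ge\theta$. Choose $\delta>0$ such that $q_1\le-\delta(\|e\|^2+\nu\|Kg\|^2)$. Put
$$g_i=Ax_i+D_1f(x_i),\qquad y_i=Kx_i,\qquad v_i=Kg_i .$$
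By (3) and (5),
$$\dot y=-c(\mathcal L\otimes\Gamma)y+v.\tag{9}$$

Consider the nonnegative function
$$V_1=\sum_{i<j}w_{ij}(x_i-x_j)^T\Pi(x_i-x_j).$$
Since $\Pi B=0$, its derivative does not contain the control:
$$\dot V_1=2\sum_{i<j}w_{ij}(x_i-x_j)^T\Pi(g_i-g_j).$$
Evaluate $q_1$ at $e=x_i-x_j$ and $\phi=f(x_i)-f(x_j)$. The term multiplied by $\lambda$ is nonnegative by (4). Summing with weights $w_{ij}$ gives
$$\dot V_1+\delta|x|_W^2\le\nu\big(\theta^2|\Gamma y|_W^2-(1+\delta)|v|_W^2\big).\tag{10}$$

Integrate (10) and apply Lemma 4 to (9). The system is autonomous, so there is $M_1>0$ with
$$E(t):=\int_t^\infty|x(s)|_W^2\,ds\le M_1|x(t)|_W^2=-M_1\dot E(t).$$
Hence $E(t)\le M_1e^{-t/M_1}|x(0)|_W^2$.

By (4) and $U^T\mathcal L=\hat LU^T$, there is a constant $\ell$ with $|\dot x|_W\le\ell|x|_W$. Thus $|x(s)|_W\ge e^{-\ell}|x(t)|_W$ for $s\in[t,t+1]$, and $|x(t)|_W^2\le e^{2\ell}E(t)$. As $W>0$, all differences $x_i-x_j$ decay exponentially. ∎

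The constant $\sigma^*$ cannot be increased on any graph. To see this, take $A=0$, $B=D_1=I_n$ and $K=-I_n$, which gives the first-order network
$$\dot x_i=f(x_i)-c\sum_j\mathcal L_{ij}x_j.\tag{11}$$

**Theorem 2**. Suppose that $\mathcal G$ has a directed spanning tree.

(i) For (11), Algorithm 1 can return any $\theta>\alpha$. Hence $c\sigma^*>\alpha$ gives global consensus for every $n$ and every $f$ satisfying (4).

(ii) If $c\sigma^*<\alpha$ and $n\ge N$, there are an $f$ satisfying (4) and a solution of (11) whose distances $\|x_i-x_j\|$ are constant and not all zero.

**Proof.** (i) The choice $P=I/2$ with large $\tau$ gives $K=-I$. With $\Pi=0$,
$$q_1=(\lambda\alpha^2-\kappa)\|e\|^2+(\nu-\lambda)\|\phi\|^2 .$$
This is negative definite for $\nu=1$, $\kappa=\theta^2$ and $1<\lambda<\theta^2/\alpha^2$.

(ii) Fix $\mu$ with $c\sigma^*<\mu<\alpha$. For symmetric $X$ and $W\in\mathcal W$, consider the form
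$$2\xi^TX(\phi-c\hat L\xi)+\mu^2\xi^TW\xi-\phi^TW\phi,\qquad\xi,\phi\in\mathbf R^{N-1}.\tag{12}$$
No such form is negative definite. Otherwise, $\xi=0$ would give $W>0$, and the Hermitian extension at $\phi=(c\hat L+\mathrm i\varpi I)\xi$ would give $c\sigma_W\ge\mu$.

The matrices of the forms (12) make up a convex cone that misses the open cone of negative definite matrices. By separation, some nonzero $Z\ge0$ has nonnegative trace inner product with all of them. Factor
$$Z=\begin{bmatrix}Y\\ \Phi\end{bmatrix}\begin{bmatrix}Y\\ \Phi\end{bmatrix}^T,$$
and put $\Xi=\Phi-c\hat LY$. Taking first $W=0$ with $X$ arbitrary, and then $X=0$ with $W=d_{ij}d_{ij}^T$, gives
$$\Xi Y^T+Y\Xi^T=0,\qquad\|\Phi^Td_{ij}\|\le\mu\|Y^Td_{ij}\|.\tag{13}$$

The vectors $d_{ij}$ span $\mathbf R^{N-1}$ and $Z\ne0$, so $Y\ne0$. Multiply $Y$ and $\Phi$ on the right by a matrix whose columns are an orthonormal basis of the row space of $Y$. This preserves $YY^T$ and $\Phi Y^T$, and does not increase $\|\Phi^Td_{ij}\|$. We may therefore assume that (13) holds with $Y$ of full column rank $m$, where $1\le m\le N-1$.

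Multiplying the identity in (13) on the right by $Y(Y^TY)^{-1}$ shows that $\Xi=Y\Omega$ for some $m\times m$ matrix $\Omega$. Then $Y(\Omega+\Omega^T)Y^T=0$, so $\Omega$ is skew-symmetric.

Let $p_i^T$ be the rows of $UY$, and set
$$h_i=\Omega^Tp_i+c\sum_j\mathcal L_{ij}p_j.$$
Then $p_i-p_j=Y^Td_{ij}$ and $h_i-h_j=\Phi^Td_{ij}$. By (13) and Lemma 3, there is a $\mu$-Lipschitz map $h$ on $\mathbf R^m$ with $h(p_i)=h_i$.

Let $\operatorname{pr}$ be the nearest-point projection onto a closed ball that is centered at the origin and contains all $p_i$. Define
$$R(t)=e^{\Omega^Tt},\qquad F(t,p)=R(t)\,h\big(R(t)^T\operatorname{pr}(p)\big).$$
Since $R(t)$ is orthogonal, $F$ is $\mu$-Lipschitz in $p$. Since the ball is bounded, $F$ is $\ell$-Lipschitz in $t$ for some $\ell$, uniformly in $p$. The definition of $h_i$ gives
$$\frac d{dt}R(t)p_i=F(t,R(t)p_i)-c\sum_j\mathcal L_{ij}R(t)p_j .$$

One more coordinate removes the dependence on time. On $\mathbf R\times\mathbf R^m$, define
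$$f(s,p)=\big(\beta,\ F(s/\beta,p)\big).$$
Its Lipschitz constant is at most $\sqrt{\mu^2+\ell^2/\beta^2}$, which is below $\alpha$ for large $\beta$. The functions $x_i(t)=(\beta t,R(t)p_i)$ solve (11). Their distances equal $\|Y^Td_{ij}\|$ and are not all zero. If $n>m+1$, append zero coordinates. ∎

**Remark 1**. The construction of $\Omega$ adapts Rantzer's proof of the Kalman–Yakubovich–Popov lemma [20]. By that lemma, $\sigma^*$ can be computed by bisection on $\mu$, testing whether (12) can be made negative definite. Theorem 2 makes no claim about $c\sigma^*=\alpha$, or about necessity when $n<N$.

## 4. Global $H_\infty$ Consensus with Disturbances

The agents and performance variables are now
$$\dot x_i=Ax_i+D_1f(x_i)+Bu_i+D_2\omega_i,\qquad z_i=\frac1N\sum_{j=1}^NC(x_i-x_j),\tag{14}$$
where $f$ satisfies (4) and $\omega$ is square integrable on $[0,\infty)$. By (1), $\|z\|=|Cx|_I$.

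**Definition 1** [1]. The protocol (5) achieves global consensus with $H_\infty$ performance $\gamma>0$ if it achieves global consensus when $\omega=0$, and
$$J=\int_0^\infty(\|z\|^2-\gamma^2\|\omega\|^2)\,dt<0$$
whenever $x(0)=0$ and $\omega\ne0$.

The *gain* of the network is the supremum of $(\int_0^\infty\|z\|^2dt/\int_0^\infty\|\omega\|^2dt)^{1/2}$ over $\omega\ne0$, with $x(0)=0$.

**Algorithm 2**.

1) Find $Q>0$ and $\epsilon>0$ such that
$$AQ+QA^T-\epsilon BB^T+\alpha^2D_1D_1^T+Q^2+QC^TCQ+\gamma^{-2}D_2D_2^T<0.\tag{15}$$
Set $K=-\frac12B^TQ^{-1}$ and $\Gamma=-KB$.

2) Find $\Pi\ge0$ with $\Pi B=0$, and $\lambda,\nu,\kappa>0$, such that
$$\begin{aligned}q_2(e,\phi,\psi)={}&2e^T\Pi g+\|Ce\|^2-\gamma^2\|\psi\|^2+\lambda(\alpha^2\|e\|^2-\|\phi\|^2)\\&+\nu\|Kg\|^2-\kappa\|\Gamma Ke\|^2\end{aligned}$$
is negative definite, where $g=Ae+D_1\phi+D_2\psi$. Set $\theta=\sqrt{\kappa/\nu}$.

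3) Take $c\ge\theta/\sigma$.

Step 1) is the first step of [1, Algorithm 2], in Schur complement form.

**Theorem 3**. Suppose that $\mathcal G$ has a directed spanning tree.

(i) For every solution of (15), step 2) is feasible, and the protocol of Algorithm 2 achieves global consensus with $H_\infty$ performance $\gamma$ for the agents (14).

(ii) For each such graph, statement (i) fails for some agent if $\sigma$ in step 3) is replaced by any larger number.

**Proof.** (i) Let $S=Q^{-1}$. Multiplying (15) by $S$ on both sides and completing squares in $\phi$ and $\psi$ shows that
$$2e^TSg+\|Ce\|^2-\gamma^2\|\psi\|^2+\|e\|^2-\alpha^{-2}\|\phi\|^2-4\epsilon\|Ke\|^2\tag{16}$$
is negative definite. Choose $\Pi$ and $\lambda$ by (8). As before, $\Gamma Ke=0$ implies $Ke=0$ and $\Pi e=Se$. On this subspace, $q_2$ equals (16) plus $\nu\|Kg\|^2$. A small $\nu$ and Lemma 2 make step 2) feasible.

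Now take any solution of step 2), and any $W\in\mathcal W_+$ with $c\sigma_W\ge\theta$. Choose $0<\delta<\gamma^2$ such that
$$q_2\le-\delta(\|e\|^2+\|\psi\|^2+\nu\|Kg\|^2).$$
Put $g_i=Ax_i+D_1f(x_i)+D_2\omega_i$, $y_i=Kx_i$ and $v_i=Kg_i$. Equation (9) and the formula for $\dot V_1$ still hold.

Evaluate $q_2$ at $(x_i-x_j,\ f(x_i)-f(x_j),\ \omega_i-\omega_j)$, use (4), and sum with weights $w_{ij}$. This gives
$$\dot V_1+|Cx|_W^2+\delta|x|_W^2-(\gamma^2-\delta)|\omega|_W^2\le\nu\big(\theta^2|\Gamma y|_W^2-(1+\delta)|v|_W^2\big).$$
By Lemma 4 and $V_1\ge0$, there is $M_2$ such that, for all $T$,
$$\int_0^T\big(|Cx|_W^2+\delta|x|_W^2\big)dt\le(\gamma^2-\delta)\int_0^T|\omega|_W^2\,dt+M_2|x(0)|_W^2.\tag{17}$$

Step 3) allows $W=I$. If $x(0)=0$, then (1) and (17) give $J\le-\delta\int_0^\infty\|\omega\|^2dt$. If $\omega=0$, then (17) gives the bound on $E(t)$ in the proof of Theorem 1, and exponential consensus follows as it did there.

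(ii) Take scalar agents with $A=D_1=0$ and $B=C=D_2=1$. The choice $Q=1/2$ with large $\epsilon$ gives $K=-1$. With $\Pi=0$,
$$q_2=(1+\lambda\alpha^2-\kappa)e^2-\lambda\phi^2-(\gamma^2-\nu)\psi^2 ,$$
so step 2) can return any $\theta>1/\gamma$.

The closed loop satisfies $\dot{\hat x}=-c\hat L\hat x+U^T\omega$ and $\|z\|=\|\hat x\|$. Its gain is exactly $1/(c\sigma)$. Given $\sigma'>\sigma$, take $1/\gamma<\theta<\sigma'/(\gamma\sigma)$ and $c=\theta/\sigma'$. The gain then exceeds $\gamma$. ∎

**Remark 2**. Theorem 3 removes both balance and strong connectivity from [1, Theorem 2], with no further assumption on the agents and no loss in $\gamma$. A spanning tree is necessary already for integrators, by Lemma 1. The scalar $\theta$ need not be smaller than $\epsilon$ or $\tau$. On graphs covered by [1], the gain $K$ is the same, so the smaller of the two thresholds may be used.

It is natural to ask whether step 2) is needed, or whether $\epsilon$ and the graph alone determine a sufficient coupling strength. Fix $\epsilon,\gamma>0$. Call $(A,B,C,D_1,D_2,\alpha,f,Q)$, of any dimensions, an *admissible model* if $Q>0$ and (4) and (15) hold. Define
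$$\rho^2=\inf\big\{k:\ \exists\,W\in\mathcal W,\ \ I\le W\le kI,\ \ c(W\hat L+\hat L^TW)\ge2\epsilon W\big\},\tag{18}$$
with $\rho=\infty$ if the constraints are infeasible.

**Theorem 4**. For every directed graph and all $c,\epsilon,\gamma>0$, the supremum over admissible models of the gain under (5), with $K=-\frac12B^TQ^{-1}$, equals $\gamma\rho$. In particular, all admissible models have gain at most $\gamma$ if and only if $cb\ge\epsilon$.

**Proof.** *Upper bound.* This is the Lyapunov argument of [1, 4]. Let $(W,k)$ satisfy the constraints in (18). Put $y_i=Kx_i$ and
$$V_2=\sum_{i<j}w_{ij}(x_i-x_j)^TQ^{-1}(x_i-x_j).$$
The control contributes $-4c\,\hat y^T(W\hat L\otimes I)\hat y\le-4\epsilon|y|_W^2$ to $\dot V_2$. Summing (16) over pairs and using (4) therefore gives
$$\dot V_2\le\gamma^2|\omega|_W^2-|Cx|_W^2\le k\gamma^2\|\omega\|^2-\|z\|^2 .$$
The gain is thus at most $\gamma\sqrt k$.

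*Lower bound.* Fix $0<k<\rho^2$, and put $\mathcal T(W)=\frac c2(W\hat L+\hat L^TW)-\epsilon W$. Consider the convex cone of triples
$$(W-S_1,\ -W-S_2,\ \mathcal T(W)-S_3),\qquad W\in\mathcal W,\quad S_1,S_2,S_3\ge0 .$$
It is closed. Indeed, along a convergent sequence of triples $S_1+S_2$ is bounded, and hence so are $S_1$, $S_2$, $W$ and $S_3$.

By the choice of $k$, the cone does not contain $(I,-kI,0)$. Some symmetric triple $(G_1,G_2,G_3)$ therefore has positive inner product with this point and nonpositive inner product with the cone. It follows that $G_1,G_2,G_3\ge0$ and
$$\operatorname{tr}G_1>k\operatorname{tr}G_2,\qquad d_{ij}^T\big(G_1-G_2+c\hat LG_3-\epsilon G_3\big)d_{ij}\le0\quad(i<j).\tag{19}$$
After adding a small multiple of $I$ to $G_2$, we may assume that $G_2>0$ and that all inequalities in (19) are strict.

Let $\zeta_i^T,\xi_i^T,\eta_i^T$ be the rows of $UG_1^{1/2},UG_2^{1/2},UG_3^{1/2}$, respectively. In $\mathbf R^n$ with $n=3(N-1)$, put
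$$p_i=(\zeta_i,\ \xi_i,\ \eta_i),\qquad h_i=\Big(\zeta_i,\ -\xi_i,\ c\sum_j\mathcal L_{ij}\eta_j-\epsilon\eta_i\Big).$$
The second part of (19) says that $(h_i-h_j)^T(p_i-p_j)<0$ for $i\ne j$. Hence the $p_i$ are distinct, and for small $s>0$ the map $p_i\mapsto p_i+\frac{s^2}2h_i$ is $\alpha$-Lipschitz for some $\alpha\in(0,1)$. Extend it by Lemma 3 to an $\alpha$-Lipschitz map $f$ on $\mathbf R^n$.

Write $I_n=[E_1\ E_2\ E_3]$, with blocks of $N-1$ columns, and take
$$A=-I+\frac{s^2}2\big(\epsilon E_3E_3^T-E_1E_1^T-E_2E_2^T\big),\qquad Q=D_1=I,$$
$$B=sE_3,\qquad C=sE_1^T,\qquad D_2=[\,s\gamma E_2\ \ \ \delta I_n\,].$$
The left side of (15) equals $(\alpha^2-1+\delta^2/\gamma^2)I$. The model is therefore admissible for small $\delta>0$.

At $x_i=p_i$ and $\omega_i=(s\xi_i/\gamma,\ 0)$, the terms of (14) are
$$Ap_i+f(p_i)=\frac{s^2}2\Big(0,\ -2\xi_i,\ c\sum_j\mathcal L_{ij}\eta_j\Big),$$
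$$Bu_i=-\frac{s^2}2\Big(0,\ 0,\ c\sum_j\mathcal L_{ij}\eta_j\Big),\qquad D_2\omega_i=s^2(0,\ \xi_i,\ 0).$$
They sum to zero, so this state is an equilibrium under the constant disturbance. There $\|z\|^2=s^2\operatorname{tr}G_1$ and $\|\omega\|^2=s^2\gamma^{-2}\operatorname{tr}G_2$.

Since $D_2$ has full row rank, a bounded disturbance produces $x_i(t)=tp_i$ on $[0,1]$. Follow it by the constant disturbance for a time $T$, and then by zero. Letting $T\to\infty$ shows that the squared gain is at least
$$\gamma^2\,\frac{\operatorname{tr}G_1}{\operatorname{tr}G_2}>\gamma^2k .$$
As $k<\rho^2$ was arbitrary, the supremum is $\gamma\rho$.

Finally, $\rho\ge1$. By closedness of the constraints, equality holds exactly when $W=I$ is feasible in (18), that is, when $cb\ge\epsilon$. ∎

**Remark 3**. On balanced, strongly connected graphs, the threshold $\epsilon/b$ of [1] is thus the best one that uses only $\epsilon$ and the graph. When $b\le0$, no such threshold exists, and further information about the agent is needed. Theorem 3 shows that the single number $\theta$ suffices. The two theorems are consistent because the worst model in Theorem 4 depends on $c$.

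## 5. Extensions

Suppose that agent 1 is a leader: it receives no information and has a directed path to every other agent. Theorem 3 already covers this graph, but it is often preferable to measure the errors from the leader. Let $\mathcal L_1$ be $\mathcal L$ with its first row and column deleted.

**Theorem 5**. Suppose that agent 1 is a leader and (15) is feasible. Take $K$ and $\theta$ from Algorithm 2, and let $c\ge\theta\|\mathcal L_1^{-1}\|$. If $\omega=0$, all errors $x_i-x_1$ decay exponentially. If $x(0)=0$, then
$$\sum_{i=2}^N\int_0^\infty\|C(x_i-x_1)\|^2dt\le\gamma^2\sum_{i=2}^N\int_0^\infty\|\omega_i-\omega_1\|^2dt .$$

**Proof.** Take $w_{1j}=1$ for $j\ge2$, and all other weights zero. Then $|v|_W$ is the Euclidean norm of $(v_i-v_1)_{i\ge2}$. In these coordinates $\hat L$ is represented by $\mathcal L_1$, so $L_W$ is orthogonally similar to $\mathcal L_1$.

The entries of $e^{-\mathcal L_1t}$ are nonnegative. Hence the entries of
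$$(\mathcal L_1+\mathrm i\varpi I)^{-1}=\int_0^\infty e^{-\mathrm i\varpi t}e^{-\mathcal L_1t}\,dt$$
are bounded in modulus by those of $\mathcal L_1^{-1}$. It follows that $\sigma_W=1/\|\mathcal L_1^{-1}\|$. Both claims now follow from (17), as in Theorem 3. ∎

## 6. Examples

**Example 1** (the constants differ). Take the directed triangle with $a_{12}=4$ and $a_{23}=a_{31}=1$. In the coordinates $(x_1-x_2,\ x_2-x_3)$, the reduced Laplacian is
$$3I+\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.$$
The second matrix is nilpotent. Its operator norm with respect to $|\cdot|_W$ is
$$k_W=\frac{w_{12}+w_{23}+4w_{13}}{\sqrt{w_{12}w_{23}+w_{13}(w_{12}+w_{23})}}\ge2,$$
with equality when $w_{12}=w_{23}$ and $w_{13}=0$. Thus $L_W$ is orthogonally similar to $\left[\begin{smallmatrix}3&k_W\\0&3\end{smallmatrix}\right]$, and
$$b_W=3-\frac{k_W}2,\qquad\sigma_W=\sqrt{9+\frac{k_W^2}4}-\frac{k_W}2 .$$
Here $r=(1,4,4)/9$, and the weights $r_ir_j$ give $k_W=3$. Therefore
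$$a(\mathcal L)=\tfrac32\ <\ b^*=2\ <\ \sigma^*=\sqrt{10}-1\ <\ \operatorname{Re}\lambda_2=3 .$$
For the network (11) with $n\ge3$, the worst-case critical coupling is exactly $\alpha/(\sqrt{10}-1)$. The thresholds $\alpha/a(\mathcal L)$ and $\alpha/b^*$ are conservative, while the spectral condition $c>\alpha/3$ is insufficient.

**Example 2** (balanced graphs). This graph is a version of the lifted walk of [21]. Let $N=2m$ with $m\ge4$, and put $\beta=\sin(2\pi/m)$. Node $(l,\pm)$, with $l$ taken modulo $m$, receives from $(l\pm1,\pm)$ with weight 1 and from $(l,\mp)$ with weight $\beta$. The graph is balanced and strongly connected.

Apply the Fourier transform in $l$, and take the normalized sum and difference of the two signs. This reduces $\hat L$ unitarily to the scalar block $2\beta$ and the blocks
$$\begin{bmatrix}\eta&-\mathrm is\\-\mathrm is&\eta+2\beta\end{bmatrix},\qquad\eta=1-\cos\frac{2\pi j}m,\quad s=\sin\frac{2\pi j}m,\quad j=1,\dots,m-1 .$$
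Hence $b\le1-\cos(2\pi/m)$. In each of these blocks, either $\eta\ge1$ or $|s|\ge\beta$.

Add $\mathrm i\varpi I$ to a block and apply it to a unit vector $(v_1,v_2)$. Call the result $t=(t_1,t_2)$. Taking the real part of its inner product with $(v_1,v_2)$ gives $\|t\|\ge\eta+2\beta|v_2|^2$. This is at least $\beta/8$ if $\eta\ge1$ or $|v_2|\ge1/4$. In the remaining case,
$$\|t\|\ge|v_2t_1-v_1t_2|=|\mathrm is(v_1^2-v_2^2)-2\beta v_1v_2|\ge\tfrac78\beta-\tfrac12\beta .$$
Thus $\sigma\ge\beta/8$. For any fixed solution of (15), the rule in [1] requires $c$ of order $N^2$ or more. Theorem 3 gives the same $\gamma$ with $c=8\theta/\beta$, which is of order $N$.

**Example 3** (the directed path). Let $a_{i,i-1}=1$ for $i=2,\dots,N$, with no other edges. If $(W,k)$ is feasible in (18), then $|\xi|_W$ is nonincreasing along $\dot\xi=-\mathcal L\xi$. Hence $|\xi(t)|_I^2\le k|\xi(0)|_I^2$.

Start from $\xi(0)=(1,0,\dots,0)$, for which $|\xi(0)|_I<1$. Then $\xi_i(t)$ is the probability that a Poisson variable of mean $t$ is at least $i-1$. Take $t=N/2$ and let $N\to\infty$. By Chebyshev's inequality, $\xi_i$ tends uniformly to 1 for $i\le N/2-N^{2/3}$, and to 0 for $i\ge N/2+N^{2/3}$. Therefore
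$$\rho\ge\big(\tfrac12-o(1)\big)\sqrt N,$$
uniformly in $c$ and $\epsilon$.

By Theorem 4, any coupling strength chosen from $\epsilon$ and the graph alone misses the level $\gamma$ by a factor of order at least $\sqrt N$ for some admissible model. In contrast, the matrix $W$ in Theorem 5 satisfies $I\le W\le NI$, and $\|\mathcal L_1^{-1}\|\le N$. Thus $\sigma\ge\sigma_W/\sqrt N\ge N^{-3/2}$, and Theorem 3 retains the level $\gamma$ for all $c\ge\theta N^{3/2}$.

## 7. Conclusion

Under the $H_\infty$ LMI of [1], the same static feedback gain achieves the same performance on every fixed directed graph with a spanning tree. A sufficient coupling strength is the ratio of an agent constant to a graph constant, and the graph constant is optimal in the worst case over agents. The optimal graph constant without disturbances and the worst-case gain of the original design have also been determined. The agent LMIs themselves remain sufficient conditions. The counterexamples in Theorems 2 and 4 have dimension growing with $N$, and the corresponding exact values in a fixed small dimension are not determined here.
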